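# Limits of Boosting Randomized Control Trials with Language Models That Have Seen the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) can act as synthetic units that lower the variance of an A/B test. The usual guarantee holds for a model of any quality, but it needs the model to be independent of the real sample. We let the model carry b nats of mutual information about that sample, while its behaviour on fresh users stays asymptotically unchanged. For a smooth scalar estimand and proportional real and synthetic sample sizes, we find the exact local asymptotic minimax risk over all estimators that see the model only through its answers. A plug-in estimator attains it when b is known and the data take finitely many values.

The benefit of the model vanishes completely once b reaches an explicit threshold, possibly infinite, that does not grow with the sample size. From the threshold on, an estimator that is as safe as ignoring the model must asymptotically ignore it, even when nothing has leaked. In a two-arm click test without covariates, where the model explains 40% of the outcome variance in each arm, the threshold is about 0.48 bit for every ratio of real to synthetic units.

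## 1 Introduction

Users are the scarce resource in online experiments, and LLM queries are cheap. Shankar and Fiterau [2024] therefore add LLM-simulated units to a randomized trial and learn the correction that minimizes the variance of the estimate. Their estimator is asymptotically never worse than the trial alone, however poor the LLM. Its variance equals the semiparametric efficiency bound [Robins et al., 1994, Xu et al., 2025, Ji et al., 2025], so within its assumptions there is nothing left to gain.

One assumption is that the LLM was fixed independently of the real units. For a blackbox model this is hard to verify. The method is demonstrated on previously published data sets, and any published trial may enter a training corpus. An analyst may also try several prompts after the outcomes are in. We do not claim that either happened in that study. We ask how far its guarantee can be extended to a model that knows a little about the sample.

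One might expect a bounded amount of information to be harmless in a large trial, or at least to be repairable by shrinking the correction. In the worst case, neither is true.

**Contribution.** We measure leakage by the mutual information b between the LLM and the real sample. We assume that it does not change the LLM's out-of-sample behaviour in the limit. For a smooth scalar estimand, and estimators that use only the LLM's answers, we prove the following.

- We determine the local asymptotic minimax risk for every b and show that the optimal estimator is asymptotically unique (Proposition 2). The case b = 0 is the known efficiency bound.
- We find the exact leakage b\* at which the LLM becomes worthless (Proposition 3). Consider the Markov chain that alternates between real and synthetic outcomes. The usual variance gain is proportional to its first autocovariance, and b\* is proportional to the sum of all of them.
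- We construct an optimal estimator for finitely supported data and known b (Proposition 4). Its correction is in general not a multiple of the usual one, and it can tolerate arbitrarily more leakage than any such multiple.

The lower bound needs only a choice among finitely many LLMs that have exactly the same law on fresh users.

## 2 Preliminaries

### 2.1 Notation

For each unit, X holds the covariates and the treatment indicator Z, and Y is the outcome. The variable W holds everything else given to the LLM, such as a free-text profile and a decoding seed. An LLM is a map f, and its answer Ŷ = f(X,W) may be text. Put

$$D=(X,Y),\qquad V=(X,\hat Y),\qquad O=(X,Y,\hat Y).$$

We observe O₁,…,Oₙ on the real units and V′₁,…,V′_N on the synthetic units, with n/N → r ∈ (0,∞). An estimator is any function of these data, possibly randomized. All spaces are standard Borel and logarithms are natural.

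Fix a law P for O under which Ŷ is not almost surely a function of D. Let ℋ be the mean-zero functions in L²(P). Let ℋ_D, ℋ_V, ℋ_X be the subspaces of functions of D, V, X, and let Π_D, Π_V, Π_X be the conditional expectations onto them. For bounded k ∈ ℋ define $dP_{n,k}=(1+k/\sqrt n)\,dP$.

**Assumption 1.** The scalar estimand θ depends only on the law of D. There are a nonzero ψ ∈ ℋ_D and an estimator $\hat\theta_{\rm real}$, computed from D₁,…,Dₙ, such that

$$\sqrt n\,(\theta(P_{n,k})-\theta(P))\to\langle\psi,k\rangle\ \text{ for all bounded } k\in\mathcal H,$$

$$\sqrt n\,(\hat\theta_{\rm real}-\theta(P))=n^{-1/2}\sum_i\psi(D_i)+o_P(1).$$

This covers a difference in means, and a coordinate of a regular M-estimator such as ANCOVA or logistic regression.

### 2.2 Prediction Powered Inference

For a correction g ∈ ℋ_V let

$$\hat\theta_g=\hat\theta_{\rm real}-\frac1n\sum_{i=1}^n g(V_i)+\frac1N\sum_{j=1}^N g(V'_j).$$

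The optimal estimator of Shankar and Fiterau [2024] is first-order equivalent to the choice g₀ = Π_Vψ/(1+r). Its asymptotic variance is ‖ψ‖² − ‖Π_Vψ‖²/(1+r).

Our benchmark ignores the LLM and uses only the covariates of the synthetic units. It has

$$g_X=\frac{\Pi_X\psi}{1+r},\qquad R_X=\|\psi\|^2-\frac{\|\Pi_X\psi\|^2}{1+r},$$

where R_X is its asymptotic variance. If Π_Xψ = 0, the benchmark is just $\hat\theta_{\rm real}$.

### 2.3 Leakage

A *scenario* consists of a law for (X,Y,W) and a randomized rule. The rule sees the i.i.d. real sample 𝒮 = (Xᵢ,Yᵢ,Wᵢ)_{i≤n} and picks an LLM F from a measurably indexed family. The synthetic units are fresh copies of (X,W), independent of (F,𝒮). All answers are produced by F.

Fix a sequence ζₙ ≥ 0 tending to zero. Our results hold for every such sequence, including ζₙ = 0. A scenario belongs to 𝓛ₙ(Q,b) if:

1. D has the same law as under Q;
2. the mutual information satisfies I(F;𝒮) ≤ b;
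3. for every value f of F, the law P_f of O on a fresh unit satisfies |dP_f/dQ − 1| ≤ ζₙ.

Condition 3 separates leakage from quality. By *clean data* from Q we mean n independent copies of O and N independent copies of V under Q.

We use the local asymptotic risk

$$\mathcal R_b(\hat\theta)=\sup_{k,\,c}\ \limsup_{n\to\infty}\ \sup_{\mathcal L_n(P_{n,k},\,b)}\mathbb E\min\{n(\hat\theta-\theta(P_{n,k}))^2,\ c\},$$

where k ∈ ℋ is bounded and c < ∞. The truncation prevents very rare events from driving the lower bounds.

## 3 Estimation under Leakage

We first compute what leakage does to a fixed correction. We then optimize the correction and show that no estimator does better. Assumption 1 is in force throughout, and 0 ≤ b < ∞.

### 3.1 Extending PPI

For m ∈ ℝ and s > 0 put

$$\iota(m,s)=\tfrac12(m^2+s-1-\log s),\qquad \mathcal B_b=\{(m,s):\iota(m,s)\le b\}.$$

For g ∈ ℋ_V put x_g = ‖ψ − Π_D g‖ and y_g = ‖g − Π_D g‖, and define

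$$\Phi_b(g)=\max_{(m,s)\in\mathcal B_b}\big[(x_g+m y_g)^2+s y_g^2\big]+r\|g\|^2 .$$

Here x_g measures the part of the error determined by the recorded data, whose law a leak cannot change. The quantity y_g measures the part that a leak can steer.

We will use the density of 𝒩(0,C) relative to 𝒩(0,I₂):

$$\ell_{m,s}(a_1,a_2)=s^{-1/2}\exp\Big(\frac{a_2^2}{2}-\frac{(a_2-ma_1)^2}{2s}\Big),\qquad C=\begin{pmatrix}1&m\\ m&m^2+s\end{pmatrix}.$$

**Proposition 1.** *For every g ∈ ℋ_V, we have $\mathcal R_b(\hat\theta_g)=\Phi_b(g)$.*

*Proof.* We prove "≤" here. The reverse inequality is in Appendix A.3.

Fix k and a sequence of scenarios in 𝓛ₙ(P_{n,k},b). Let ℚₙ be the joint law of F and all units. Let ℚₙ⁰ have the same marginals, with F independent of the units. Then KL(ℚₙ‖ℚₙ⁰) = I(F;𝒮) ≤ b, so every event E satisfies

$$\mathbb Q_n(E)\le\frac{b+\log 2}{\log(1/\mathbb Q_n^0(E))}.\tag{1}$$

Hence tightness and convergence in probability pass from ℚₙ⁰ to ℚₙ.

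Write ψ − g = x_g α + y_g β with unit vectors α ∈ ℋ_D and β ⊥ ℋ_D. Put

$$A_n=n^{-1/2}\sum_i(\alpha(D_i)-P_F\alpha),\qquad B_n=n^{-1/2}\sum_i(\beta(O_i)-P_F\beta),$$

$$E_n=\frac{\sqrt n}{N}\sum_j(g(V_j')-P_Fg).$$

The law of D₁,…,Dₙ is contiguous to its law under P, and √n P_Fψ = ⟨ψ,k⟩. Assumption 1 therefore gives

$$\sqrt n(\hat\theta_g-\theta(P_{n,k}))=x_gA_n+y_gB_n+E_n+o_{\mathbb Q_n}(1).$$

The densities dP_f/dP tend to one uniformly. By Lindeberg's theorem, applied given F, we have (Aₙ,Bₙ) ⇒ 𝒩(0,I₂) under ℚₙ⁰. For the same reason, under ℚₙ the conditional law of Eₙ given (F,𝒮) tends to 𝒩(0,r‖g‖²).

By (1), the pair (Aₙ,Bₙ) is tight under ℚₙ. Let ν be the law of a subsequential limit (A,B). Since Aₙ depends only on the Dᵢ, we have A ~ 𝒩(0,1). Data processing and the joint lower semicontinuity of KL under weak convergence [Posner, 1975] give KL(ν‖𝒩(0,I₂)) ≤ b. In particular ν has a density and finite second moments.

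Set m = 𝔼AB and s = 𝔼(B − mA)² > 0. Then

$$b\ \ge\ \mathrm{KL}(\nu\|\mathcal N(0,C))+\mathbb E_\nu\log\ell_{m,s}\ \ge\ \iota(m,s).$$

Also 𝔼(x_gA + y_gB)² = (x_g + m y_g)² + s y_g². Every limit point of the truncated risk is therefore at most Φ_b(g). □

### 3.2 Optimal Estimation

In the maximum defining Φ_b it suffices to take m ≥ 0, and each such term is convex in g. Thus Φ_b is continuous and strongly convex on ℋ_V. Let g_b be its unique minimizer, and put

$$R(b)=\Phi_b(g_b).$$

At b = 0 this recovers g₀ and the usual efficiency bound.

**Proposition 2.** *Every estimator satisfies $\mathcal R_b(\hat\theta)\ge R(b)$. If equality holds, then $\sqrt n(\hat\theta-\hat\theta_{g_b})\to0$ in probability on clean data from P.*

The estimator need not be linear, regular or unbiased. In particular, it may test for leakage.

To locate the point at which the LLM stops helping, put ψ₁ = ψ − Π_Xψ. Start from (X,Y) ~ P and hold X fixed. Draw Ŷ given (X,Y), then a new Y given (X,Ŷ), and repeat. The lag-j autocovariance of ψ₁ along this chain is

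$$\gamma_j=\langle\psi_1,(\Pi_D\Pi_V)^j\psi_1\rangle\ge0 .$$

Without leakage, the gain from the LLM is R_X − R(0) = γ₁/(1+r).

**Proposition 3.** *Define*

$$b^*=\frac{\sum_{j\ge1}\gamma_j}{2\Big(\|\psi_1\|^2+\big(\tfrac r{1+r}\big)^2\|\Pi_X\psi\|^2\Big)}\in[0,\infty].$$

*If b < b\*, then R(b) < R_X. If b ≥ b\*, then R(b) = R_X and g_b = g_X. In the latter case, every estimator with $\mathcal R_b(\hat\theta)\le R_X$ satisfies $\sqrt n(\hat\theta-\hat\theta_{g_X})\to0$ in probability on clean data from P.*

When Π_Xψ = 0, the threshold is half the sum of the autocorrelations and does not depend on r. More synthetic units then increase the clean gain, but do not change the leakage needed to erase it.

**Proposition 4.**

*(a) Suppose that ℋ_D ∩ ℋ_V = ℋ_X and 0 < b < b\*. Then, for some λ > 0 and q ∈ (0,1),*

$$g_b=\lambda\sum_{j\ge0}q^j(\Pi_V\Pi_D)^j\,\Pi_V\psi .$$

*(b) Suppose that P has finite support and that ψ̂, computed from D₁,…,Dₙ, is consistent for ψ under P. Then the output of Algorithm 1 has risk $\mathcal R_b=R(b)$.*

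The usual correction is proportional to the term j = 0. The later terms favour features of the answer that the recorded data nearly determine, since a leak has little room to move those.

> **Algorithm 1: LLM-assisted estimation with leakage budget b**
>
> 1. Compute $\hat\theta_{\rm real}$, ψ̂ and the empirical law P̂ of the real units.
> 2. Form Φ_b with (P̂, ψ̂, n/N) in place of (P, ψ, r).
> 3. Minimize this convex function over all functions of V, and call the result ĝ. Set ĝ = 0 at values not seen among the real units.
> 4. Return $\hat\theta_{\hat g}$.

**Remark 1.** Knowing the design does not help. Let X = (X⁰,Z) with P(Z=1 | X⁰) = p ∈ (0,1), and let θ be the population average treatment effect, so that Π_Xψ is a function of X⁰. Propositions 1–4 remain true if the risk ranges only over perturbations k that preserve p. See Appendix A.5.

## 4 Examples

**Estimating a difference in click rates.** Let X = Z and let Y be binary, with click rate μ_z ∈ (0,1) in arm z. For θ = μ₁ − μ₀, the estimator $\hat\theta_{\rm real}$ is the difference in means, and Π_Xψ = 0.

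Let ρ_z² ∈ (0,1) be the fraction of the variance of Y in arm z that is explained by Ŷ. Within an arm, the centred functions of Y form a line. Hence the arm-z component of ψ is an eigenvector of Π_DΠ_V with eigenvalue ρ_z². Summing the geometric series gives

$$b^*=\frac12\sum_{z}\omega_z\frac{\rho_z^2}{1-\rho_z^2},\qquad \omega_z\propto\frac{\mu_z(1-\mu_z)}{P(Z=z)},\qquad\omega_0+\omega_1=1 .$$

**The whole risk curve.** Suppose that ρ₀ = ρ₁ = ρ > 0, and write $\bar\rho=\sqrt{1-\rho^2}$. Then Π_DΠ_Vψ = ρ²ψ. Any component of g ∈ ℋ_V orthogonal to Π_Vψ is also orthogonal to ψ, and removing it does not increase x_g, y_g or ‖g‖. For g = (a/ρ)Π_Vψ we find

$$\frac{\Phi_b(g)}{\|\psi\|^2}=\max_{\mathcal B_b}\ \big(1-a(\rho-m\bar\rho)\big)^2+a^2(s\bar\rho^2+r).\tag{2}$$

The expression is convex in a and affine in (m, m²+s), which ranges over a compact convex set. Exchanging minimum and maximum gives the best factor by which the effective sample size can grow:

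$$\frac{\|\psi\|^2}{R(b)}=1+\min_{(m,s)\in\mathcal B_b}\frac{(\rho-m\bar\rho)^2}{s\bar\rho^2+r}.$$

Take ρ² = 0.4. With many synthetic units and no leakage, this LLM saves 40% of the sample, which is the size of the best saving reported by Shankar and Fiterau [2024]. Yet b\* = 1/3 nat, or about 0.48 bit.

The usual correction g₀ fails earlier still. As r → 0, insert a = ρ and (m,s) = (0.45, 1.37) in (2). The value exceeds 1.001, while ι(m,s) < 0.129 nat. So for small r, a leak of 0.19 bit can make $\hat\theta_{g_0}$ worse than the difference in means.

**Rescaling is not enough.** Apply Lemma 1 below at g = 0 in the directions ±Π_Vψ. It shows that no multiple of g₀ improves on the difference in means once

$$b\ \ge\ \frac{\gamma_1^2}{2\|\psi\|^2(\gamma_1-\gamma_2)} .$$

Choose click rates with ω₁ = ε. Let the LLM return Y with probability ρ_z² and abstain otherwise, where ρ₀² = ε and ρ₁² = 1 − ε². Then γ₁ ≤ 2ε‖ψ‖² and γ₁ − γ₂ ≥ ε(1−ε)²‖ψ‖².

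Every multiple of g₀ is therefore useless once b ≥ 2ε/(1−ε)², which tends to zero with ε. In contrast, g_b gives a strict gain for every b < b\*, and b\* ≥ (1−ε²)/(2ε) tends to infinity.

## 5 Related Work

**PPI variants.** Prediction powered inference is due to Angelopoulos et al. [2023a], and its power-tuned version to Angelopoulos et al. [2023b]. The optimal correction and its efficiency are treated by Robins et al. [1994], Ji et al. [2025] and Xu et al. [2025]. Mani et al. [2025] quantify the finite-sample cost of tuning. The PPI results among these take the predictor to be independent of the labeled sample. Zrnic and Candès [2024] handle a predictor trained on that sample by cross-fitting, which requires control over the training.

**Leakage in LLM studies.** Ludwig et al. [2024] identify the absence of training leakage as a condition for valid prediction with LLMs. Baumann et al. [2025] document how the choice of model and prompt can change statistical conclusions. Chernozhukov et al. [2026] list, as a limitation of their experiment, a model trained after the study's results became public. We know of no earlier efficiency bound for prediction powered inference under an information budget.

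**Information usage.** Measuring data reuse by mutual information is the idea of Russo and Zou [2020]. They bound the error of a selected statistic and show that the bounds are tight up to constants for selection of a Gaussian maximum. We optimize over all estimators and obtain exact constants. Our selection rule adapts the likelihood encoder of channel simulation [Cuff, 2013]. The value ρ²/(2(1−ρ²)) in Section 4 coincides with the umlaut information of a Gaussian pair with correlation ρ [Girardi et al., 2025].

**Misspecification.** Armstrong and Kolesár [2021] and Bonhomme and Weidner [2022] trade variance against a worst-case local bias, which enters mean squared error through its square. A leak can instead be correlated with the sampling error. This creates the term 2m x_g y_g, which is of first order in a small correction and causes the threshold.

The closest decision theory is that of Andrews et al. [2026]. They penalize KL distortions of the law of the whole sample, subject to moment constraints, in a parametric model. They prove a local asymptotic minimax theorem and obtain linearly adjusted optimal estimators. Our Gaussian calculation is of the same kind. Here the model is a nonparametric two-sample model, and the entire law of the recorded data is protected. We must also realize the distortion as a choice among equally good LLMs with bounded mutual information.

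The uniqueness statement follows the pattern of Hájek [1972]. The description of the γ_j by alternating conditional expectations is standard for Gibbs samplers [Liu et al., 1994].

## 6 Conclusion

The guarantee that an LLM of any quality can only help extends to a leaked model, with a strict gain, exactly when b < b\*. For a moderately accurate model in a click test, b\* is a fraction of a bit. Fixing the model and prompt before the trial's units are drawn makes b = 0.

Our results are asymptotic and worst-case, and we do not estimate how much any actual LLM has leaked. The upper bounds need condition 3 of Section 2.3, while the lower bounds remain true without it. Estimators that inspect the model's weights or the raw profiles W are outside our framework.

## A Proofs

### A.1 The optimality conditions

**Lemma 1.** *Let g ∈ ℋ_V ∩ ℋ_D and δ ∈ ℋ_V. The one-sided derivative of Φ_b at g in direction δ is*

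$$2\sqrt{2b}\,\|\psi-g\|\,\|\delta-\Pi_D\delta\|-2\langle\psi-(1+r)g,\delta\rangle .\tag{3}$$

*Consequently, g = g_b if and only if (3) is nonnegative for all δ ∈ ℋ_V.*

*Proof.* At g + εδ with ε > 0 we have x = ‖ψ − g − εΠ_Dδ‖ and y = ε‖δ − Π_Dδ‖. The largest m in the compact set 𝓑_b is √(2b), so the maximum in Φ_b is x² + 2√(2b) xy + O(ε²). Expanding in ε gives (3). The last claim follows from convexity. □

**Lemma 2.** *Write x and y for x_g and y_g at g = g_b. There are unit vectors α ∈ ℋ_D and β ⊥ ℋ_D, and a point (m,s) ∈ 𝓑_b, such that*

$$\psi-g_b=x\alpha+y\beta,\qquad R(b)=(x+my)^2+sy^2+r\|g_b\|^2,$$

*and such that $k^*=(x+my)\alpha+(mx+(m^2+s)y)\beta$ satisfies Π_V k\* = r g_b.*

*Proof.* Suppose first that y > 0, and choose α, β to satisfy the first identity. Put $\bar s=m^2+s$. The quantity being maximized is $x^2+2xym+y^2\bar s$, and the constraint is $\bar s-1-\log(\bar s-m^2)\le2b$.

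The objective is a nonconstant affine function of $(m,\bar s)$, and the constraint function is strictly convex. Hence the maximizer (m,s) is unique. By Danskin's theorem the maximum is differentiable in (x,y), with gradient $2(x+my,\ mx+\bar sy)$.

In a direction δ ∈ ℋ_V, the derivative of y_g is −⟨β,δ⟩. If x > 0, the derivative of x_g is −⟨α,δ⟩. If x = 0, symmetry forces m = 0, so the first partial derivative vanishes and the Lipschitz function x_g does not contribute. In both cases the derivative of Φ_b is 2⟨r g_b − k\*, δ⟩. It vanishes for all δ ∈ ℋ_V, so Π_V k\* = r g_b.

Now suppose that y = 0, so that Lemma 1 applies to g_b. If x = 0, then g_b = ψ, and δ = −ψ makes (3) negative. Hence x > 0, and we put α = (ψ − g_b)/x. Applying Lemma 1 to ±δ shows that

$$\delta-\Pi_D\delta\ \longmapsto\ \langle rg_b-x\alpha,\delta\rangle/x\qquad(\delta\in\mathcal H_V)$$

is a well-defined linear functional of norm at most √(2b). By the Riesz theorem it is represented by mβ, for some unit vector β ⊥ ℋ_D and some 0 ≤ m ≤ √(2b).

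Take s = 1. Then (m,s) ∈ 𝓑_b, and k\* = xα + mxβ satisfies Π_V k\* = r g_b. Finally, R(b) = x² + r‖g_b‖², as required. □

### A.2 From a choice of LLM to a Gaussian experiment

Fix an estimator θ̂. On clean data from P, and for e ∈ ℋ, put

$$T_n=\sqrt n(\hat\theta-\theta(P)),\qquad \mathbb G_ne=n^{-1/2}\sum_ie(O_i),\qquad\mathbb G'_ne=n^{-1/2}\sum_j(\Pi_Ve)(V'_j).$$

Every subsequence has a further subsequence along which (Tₙ,𝔾ₙ,𝔾′ₙ) converges in finite-dimensional distributions to some (T,𝔾,𝔾′), with T ∈ [−∞,∞]. To see this, apply Prokhorov's theorem using a countable orthonormal basis of ℋ, and extend by L² approximation.

The limits 𝔾 and 𝔾′ are independent centred Gaussian processes, with covariances ⟨e,e′⟩ and ⟨Π_Ve,Π_Ve′⟩/r respectively. Define

$$\Lambda_k=\exp\Big(\mathbb Gk+\mathbb G'k-\tfrac12\|k\|^2-\tfrac1{2r}\|\Pi_Vk\|^2\Big).$$

**Lemma 3.** *For any such limit, any k ∈ ℋ, any unit vectors α ∈ ℋ_D and β ⊥ ℋ_D, and any (m,s) ∈ 𝓑_b,*

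$$\mathbb E\Big[\Lambda_k\,\ell_{m,s}\big(\mathbb G\alpha-\langle\alpha,k\rangle,\ \mathbb G\beta-\langle\beta,k\rangle\big)\,(T-\langle\psi,k\rangle)^2\Big]\le\mathcal R_b(\hat\theta).\tag{4}$$

*Proof.* Assume first that k is bounded, and that either ι(m,s) < b or (m,s) = (0,1). Write ℓ = ℓ_{m,s} and fix an integer M.

*Step 1: the candidates.* Draw D from P_{n,k}. Let W = (Ŷ¹,…,Ŷᴹ) be conditionally i.i.d. from the law of Ŷ given D under P_{n,k}. Put f_j(X,W) = Ŷʲ. Each candidate has $P_{f_j}=P_{n,k}$ exactly. Define

$$A_n=n^{-1/2}\sum_i(\alpha(D_i)-P_{n,k}\alpha),\qquad B_n^j=n^{-1/2}\sum_i(\beta(D_i,\hat Y_i^j)-P_{n,k}\beta).$$

When k = 0, the M+1 functions α(D) and β(D,Ŷʲ) are orthonormal, because Π_Dβ = 0. For general bounded k, the law of (D,W) has density 1 + O(n^{-1/2}), uniformly, with respect to its version for k = 0. Lindeberg's theorem gives

$$(A_n,B_n^1,\dots,B_n^M)\Rightarrow\mathcal N(0,I_{M+1}).$$

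*Step 2: the choice.* Put $\ell_j=\ell(A_n,B_n^j)$ and $\bar\ell=M^{-1}\sum_j\ell_j$. Choose F = f_j with probability w_j, where

$$Mw_j=\frac{\ell_j}{\max(1,\bar\ell)}+(1-\bar\ell)_+ .$$

These weights are nonnegative, sum to one, and satisfy Mw_j ≤ 1 + ℓ_j. By symmetry F is uniform, so

$$I(F;\mathcal S)=\mathbb E[Mw_1\log(Mw_1)].$$

For fixed M the integrand is a bounded continuous function of (Aₙ,Bₙ¹,…,Bₙᴹ). The mutual information therefore converges to the same expression evaluated at independent standard normals A,B¹,…,Bᴹ.

For these normals, 𝔼[ℓ_j | A] = 1. As M → ∞, it follows that $\bar\ell\to1$ and Mw₁ → ℓ₁ almost surely. The integrand lies between −1/e and the integrable variable (1+ℓ₁)log(1+ℓ₁). By dominated convergence its expectation tends to 𝔼[ℓ₁ log ℓ₁] = ι(m,s).

Thus for all large M, and then all large n, the scenario belongs to 𝓛ₙ(P_{n,k},b). If (m,s) = (0,1), the weights are uniform and the mutual information is exactly zero.

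*Step 3: the risk.* Let Lₙ be the loss, truncated at c, when candidate 1 answers for every unit. It is a function of clean data from P_{n,k}. By symmetry, the risk in our scenario equals 𝔼[Mw₁Lₙ]. For any κ > 0 this is at least

$$\mathbb E[\min(\ell_1,\kappa)L_n]-c\,\mathbb E\big(\min(\ell_1,\kappa)-Mw_1\big)_+ .$$

By Step 2, the last expectation vanishes as n → ∞ and then M → ∞.

The first expectation does not involve M. We change measure in it to clean data from P. A Taylor expansion shows that the log likelihood ratio is

$$\mathbb G_nk+\mathbb G_n'k-\tfrac12\|k\|^2-\tfrac1{2r}\|\Pi_Vk\|^2+o_P(1).$$

Moreover Aₙ = 𝔾ₙα − ⟨α,k⟩ and Bₙ¹ = 𝔾ₙβ − ⟨β,k⟩. Fatou's lemma for weak convergence, along the chosen subsequence, now gives (4) with ℓ truncated at κ and the squared error truncated at c. Let κ,c → ∞ by monotone convergence.

*Step 4: removing the restrictions.* If b > 0, every point of 𝓑_b is a limit of points with ι < b. If b = 0, its only point is (0,1). Every k ∈ ℋ is an L² limit of bounded elements, and along a subsequence of these the values of 𝔾 and 𝔾′ converge almost surely. Fatou's lemma extends (4) to all cases. □

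### A.3 Propositions 1 and 2

*Lower bound in Proposition 1.* Write ψ − g = x_gα + y_gβ as before. For $\hat\theta_g$, the limit is

$$T=x_g\mathbb G\alpha+y_g\mathbb G\beta+r\,\mathbb G'g.$$

Apply Lemma 3 with k = 0 and the maximizing (m,s). The left side of (4) equals Φ_b(g). □

*Proof of Proposition 2.* Take α, β, m, s, x, y and k\* from Lemma 2, and write R = R(b). Put ξ = (𝔾α,𝔾β)ᵀ and u = (x,y)ᵀ. The coordinates of k\* in the basis (α,β) are Cu, and

$$\langle\psi,k^*\rangle=u^\top Cu+\langle g_b,\Pi_Vk^*\rangle=u^\top Cu+r\|g_b\|^2=R.$$

Let U = uᵀξ + r𝔾′g_b. This is the limit of $\sqrt n(\hat\theta_{g_b}-\theta(P))$, jointly with Tₙ. We have

$$\log\ell_{m,s}(\xi)=\tfrac12\xi^\top(I-C^{-1})\xi-\tfrac12\log s.$$

Expanding the square and using Π_V k\* = r g_b gives, for every real t,

$$\Lambda_{tk^*}\,\ell_{m,s}(\xi-tCu)=\ell_{m,s}(\xi)\,e^{tU-t^2R/2}.\tag{5}$$

Let ℚ_t be the measure whose density is (5). Under ℚ₀, the vector ξ is 𝒩(0,C) and independent of 𝔾′, so U ~ 𝒩(0,R). Hence each ℚ_t is a probability measure, U is sufficient for t, and U ~ 𝒩(tR,R) under ℚ_t. Lemma 3 with k = tk\* says that

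$$\mathbb E_{\mathbb Q_t}(T-tR)^2\le\mathcal R_b(\hat\theta)\qquad\text{for all }t.$$

Suppose that $\mathcal R_b(\hat\theta)\le R$. Then T is square integrable. The conditional law of T given U does not depend on t. With $\bar T=\mathbb E_{\mathbb Q_0}[T\mid U]$, we get

$$\mathbb E_{\mathbb Q_t}(\bar T-tR)^2+\mathbb E_{\mathbb Q_t}\mathrm{Var}(T\mid U)\le\mathcal R_b(\hat\theta)\le R .$$

A single normal observation with known variance is an admissible estimator of its mean under squared error [Blyth, 1951]. The first term must therefore equal R for every t. This forces $\mathcal R_b(\hat\theta)=R$ and Var(T | U) = 0. It also forces $\bar T=U$, since otherwise $(\bar T+U)/2$ would have strictly smaller risk than U.

Thus $\mathcal R_b(\hat\theta)<R$ is impossible, and equality implies T = U almost surely under ℚ₀. Since ℓ_{m,s} > 0, the same holds under the original limit law. Every subsequence has a further subsequence to which this argument applies. Hence $\sqrt n(\hat\theta-\hat\theta_{g_b})\to0$ in probability. □

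### A.4 Propositions 3 and 4

*Proof of Proposition 3.* The function g_X lies in ℋ_V ∩ ℋ_D, and

$$\Phi_b(g_X)=R_X,\qquad \psi-(1+r)g_X=\psi_1,$$

$$\|\psi-g_X\|^2=\|\psi_1\|^2+\big(\tfrac r{1+r}\big)^2\|\Pi_X\psi\|^2 .$$

Let K be the restriction of Π_VΠ_D to ℋ_V. It is self-adjoint, with 0 ≤ K ≤ I. Put v = Π_Vψ₁. By Lemma 1, g_X is optimal exactly when

$$\langle v,\delta\rangle^2\le\Gamma\,\langle\delta,(I-K)\delta\rangle\quad\text{for all }\delta\in\mathcal H_V,\tag{6}$$

where Γ = 2b‖ψ − g_X‖².

For 0 < q < 1 put

$$\Gamma_q=\langle v,(I-qK)^{-1}v\rangle=\sum_{j\ge0}q^j\gamma_{j+1}.$$

Suppose (6) holds, and take δ = (I − qK)⁻¹v. Since I − K ≤ I − qK, we get Γ_q² ≤ ΓΓ_q. Letting q ↑ 1 gives Σγ_j ≤ Γ.

Conversely, Cauchy–Schwarz gives ⟨v,δ⟩² ≤ Γ_q⟨δ,(I − qK)δ⟩. If Σγ_j ≤ Γ, letting q ↑ 1 yields (6).

Thus g_X is optimal if and only if b ≥ b\*. The last claim follows from Proposition 2. □

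*Proof of Proposition 4(a).* Use the notation of Lemma 2. If y = 0, then g_b ∈ ℋ_X. On ℋ_X the minimizer of Φ_b is g_X, which contradicts b < b\*. So y > 0.

If x = 0, then m = 0 and k\* = s(ψ − g_b). This gives g_b = sΠ_Vψ/(s+r), so ‖g_b‖ < ‖ψ‖, contradicting Π_D g_b = ψ. So x > 0 as well.

The Lagrange conditions for the maximum over 𝓑_b are

$$(x+my)y=\eta m,\qquad y^2=\eta(1-1/s),$$

for some η > 0. They give m = xys/η > 0 and 1 + my/x = s. Put s′ = m² + s + mx/y > s. Then

$$k^*=s\,\Pi_D(\psi-g_b)+s'(I-\Pi_D)(\psi-g_b).$$

The equation Π_V k\* = r g_b becomes

$$\big((s'+r)I-(s'-s)K\big)g_b=s\,\Pi_V\psi .$$

Inverting gives the series, with λ = s/(s′+r) and q = (s′−s)/(s′+r). □

*Proof of Proposition 4(b).* Centring g leaves y_g unchanged and does not increase x_g or ‖g‖. So g_b also minimizes Φ_b over all functions on the support of V.

Near the true values, the objective is jointly continuous in (P,ψ,r,g) and uniformly strongly convex in g. Its minimizer is therefore continuous in (P,ψ,r).

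Take any sequence of scenarios, with ℚₙ and ℚₙ⁰ as in Proposition 1. Under ℚₙ⁰ we have P̂ → P, and ψ̂ → ψ by contiguity. Hence ĝ → g_b in probability.

Also under ℚₙ⁰, √n times the difference between the real and synthetic empirical laws of V is a tight vector. Up to sign, its inner product with ĝ − g_b is $\sqrt n(\hat\theta_{\hat g}-\hat\theta_{g_b})$. This quantity therefore tends to zero in probability under ℚₙ⁰, and by (1) also under ℚₙ. The two estimators have the same risk, which is R(b) by Proposition 1. □

### A.5 Known randomization

The perturbations that preserve p are the bounded elements of

$$\mathcal T=\{k\in\mathcal H:\ \Pi_Xk\text{ is a function of }X^0\}.$$

They are dense in 𝒯, because the projection k ↦ k − Π_Xk + 𝔼[k | X⁰] onto 𝒯 preserves boundedness. Hence Lemma 3 holds for the restricted risk whenever k ∈ 𝒯. We used it only at k = 0 and k = tk\*, so it remains to check that k\* ∈ 𝒯.

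Replace the component Π_Xg of a correction by its projection onto the span of Π_Xψ. This leaves y_g unchanged and does not increase x_g or ‖g‖. By uniqueness of the minimizer, Π_X g_b is a multiple of Π_Xψ. Therefore Π_X k\* = rΠ_X g_b is a function of X⁰.

The profile W in Lemma 3 can also be taken to precede treatment. Draw one list of M answers for each arm, given X⁰ and that arm's potential outcome. Let f_j read the j-th entry of the list for the assigned arm. The observed data and the mutual information are then the same as in Lemma 3. □
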